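\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{eg}[theorem]{Example}
\newtheorem{rmk}[theorem]{Remark}

\begin{document}

\title[Parameter-robust methods for isotropic systems]{Parameter-robust discretization and preconditioning of isotropic constant-coefficient Dirichlet problems of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Robust methods for Biot's model and its relatives are usually found one model at a time, through auxiliary unknowns such as the total pressure. We show that rotational invariance supplies suitable unknowns in general. We consider quadratic energies with constant coefficients, of any order and in any number of tensor fields, with homogeneous Dirichlet conditions on a bounded Lipschitz domain in two or three dimensions. We assume that the energy is isotropic, and that the determinant of its symbol is positive and, up to a fixed factor, nondecreasing in the wave number. On uniform grids we construct a multilevel Schwarz preconditioner of linear cost. Its subspaces do not depend on the coefficients, and its condition number is bounded independently of all coefficients and of the mesh size. For families closed under changes of the unit of length, the determinant condition is also necessary for this preconditioner to be robust. For data in $H^s$, $s<1/2$, the underlying difference scheme converges in energy at the rate $h^s$, again uniformly in all coefficients.
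\end{abstract}

\maketitle

\section{Introduction}

Biot's consolidation model couples the displacement $\bs u$ of a porous elastic body to the pressure $p_F$ of the fluid in its pores. An implicit time step leads to the equations
\begin{equation}\label{eq:biot}
\begin{split}
-\div\big(2\mu\,\epsilon(\bs u)+\lambda\div\bs u\,I-\alpha p_F I\big)&=\bs f,\\
s_0p_F+\alpha\div\bs u-\div(\kappa\nabla p_F)&=f_F .
\end{split}
\end{equation}
Here $\mu,\lambda$ are the Lam\'e parameters, $\alpha$ is the coupling constant, $s_0$ is the storage coefficient, and $\kappa$ is the conductivity times the time step. If $s_0>0$, then $\bs u$ and $\bs z=-\kappa\nabla p_F$ solve a minimization problem with the energy
\begin{equation}\label{eq:biot-energy}
2\mu\|\epsilon(\bs u)\|^2+\lambda\|\div\bs u\|^2+\kappa^{-1}\|\bs z\|^2+s_0^{-1}\|\alpha\div\bs u+\div\bs z\|^2 .
\end{equation}
The weights can differ by many orders of magnitude. Each limit imposes its own differential constraints, and a method that ignores them may lock or converge slowly.

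Lee, Mardal and Winther \cite{LMW} observed that the displacement--pressure form of \eqref{eq:biot} is uniformly stable in its natural norms, but that these norms are hard to discretize and to invert. They removed the difficulty by a new unknown, the total pressure, which was also introduced in \cite{OR}. Within the framework of \cite{MW}, further variables and norms have since been found for flux formulations \cite{HK}, several fluid networks \cite{PLTMR}, and viscous networks \cite{HKKLMR}. Stiff energies can also be treated directly, by subspace corrections that resolve the relevant kernels \cite{Sch,AFW,LWXZ,HX}; see \cite{Bha} for a characterization on a fixed discretization with several penalty terms. In each case the structure of the particular model has to be identified first, usually by means of the de Rham complex.

There are also approaches that address general systems. Brandt proposed to design relaxation from the determinant of the symbol \cite{BL}, and analyzed two-level cycles for constant coefficients on general domains \cite{Bra}. Conditions on symbols for block Toeplitz multigrid are given in \cite{BDFF}, and an algebraic black-box method is developed in \cite{KSW}. We are not aware of a result that gives an optimal solver, or a uniformly convergent discretization, for a class of systems described only by symmetry and a condition on the determinant.

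The aim of this paper is to prove such a result. We fix the tensor types of the unknowns and the order of the energy. We then consider all isotropic energies with constant coefficients whose symbol has a positive determinant that is nondecreasing in the wave number, up to a fixed factor. This class contains \eqref{eq:biot-energy}, its extensions to several viscous networks, plates, and Cosserat, micromorphic and strain gradient continua, with no restriction on the ratios of the moduli. For the Dirichlet problem on a bounded Lipschitz domain we prove the following.
\begin{itemize}
\item One family of subspaces gives an additive Schwarz preconditioner with uniformly bounded condition number for the whole class (Theorem~\ref{thm:main}). Its setup and application have linear cost (Theorem~\ref{thm:cost}).
\item For families closed under changes of the unit of length, this preconditioner is robust only if the determinant condition holds (Theorem~\ref{thm:nec}).
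\item The central difference scheme converges in energy at the rate $h^s$ for data in $H^s$, $s<1/2$, uniformly over the class (Theorem~\ref{thm:error}).
\end{itemize}
These results do not contain those of \cite{LMW}, where unstructured meshes, mixed boundary conditions and variable $\lambda$ and $\kappa$ are allowed. Our generality lies in the equations. The constants are not optimized, and we make no claim about practical efficiency.

The main new step is algebraic (Theorem~\ref{thm:alg}). For every energy in the class and at every length scale, it produces local auxiliary variables that are controlled by the energy and from which the field can be rebuilt with controlled energy. Polynomial identities have long been used to obtain local representation formulas, for a fixed operator whose symbol is injective at nonzero complex frequencies \cite{Smi,IMOT}. We make no assumption at complex frequencies, and our bounds survive every degeneration of the coefficients.

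Section 2 describes the class of systems and some scalar tools. In Section 3 we construct the auxiliary variables and a stable decomposition. The discretization and the preconditioner are studied in Section 4, and the implementation in Section 5. Section 6 contains the error estimate.

\section{Preliminaries}

Let $\Omega\subset\R^d$, $d=2$ or $3$, be a bounded Lipschitz domain, and let $\delta(x)$ be the signed distance to $\partial\Omega$, positive in $\Omega$. Functions are complex valued. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\R^d)$, $\|\cdot\|_s$ for the norm of $H^s(\R^d)$, and $D=-i\nabla$. The open ball with center $x$ and radius $r$ is $\mathbb B(x,r)$.

\subsection{Isotropic parameter-dependent systems}
Fix $k\ge1$, $H\ge1$, and a unitary representation $\pi$ of $SO(d)$ on $\C^m$ whose entries are polynomials of degree at most $\nu$, where $\nu\ge1$. This covers any finite list of scalars, vectors and tensors, with or without symmetries. The same polynomials define a representation of $SO(d,\C)$.

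Let $B(\xi)$ be a matrix polynomial of degree at most $k$, with $m$ columns and any number of rows. For real $\xi$ put $A(\xi)=B(\xi)^*B(\xi)$, and let $q(r)=\det A(re_1)$. We call $B$ \emph{admissible} if
\begin{align}
A(R\xi)&=\pi(R)A(\xi)\pi(R)^*, && R\in SO(d),\ \xi\in\R^d,\label{eq:iso}\\
0<q(r)&\le H\,q(r'), && 0<r\le r'.\label{eq:mon}
\end{align}
All model parameters are contained in the coefficients of $B$, on which no bounds are imposed. Since $q$ is a polynomial of degree at most $2km$, \eqref{eq:mon} implies
\begin{equation}\label{eq:doubling}
q(r')\le C(r'/r)^{2km}\max_{[0,r]}q\le CH(r'/r)^{2km}q(r),\qquad 0<r\le r'.
\end{equation}

We write $Bu$ for $B(D)u$, and let $V$ be the completion of $C_c^\infty(\Omega;\C^m)$ in the energy norm $\|Bu\|$. Every bounded functional on $V$ can be represented by some $g\in L^2(\R^d)$, so the Dirichlet problem is to find $u\in V$ with
\begin{equation}\label{eq:cont}
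(Bu,Bv)=(g,Bv),\qquad v\in V .
\end{equation}

Generic constants, including those in $\lesssim$ and $\sim$ and in the word ``bounded'', may depend on $\Omega,\pi,k,H$, on the spline order $p$ introduced below, and on a Sobolev index $s$. They never depend on $B$ or on the mesh size.

Condition \eqref{eq:mon} excludes nearly undamped waves, as in $B(\xi)=|\xi|^2-1+i\varepsilon$ with $\varepsilon\to0$. It is automatic when each term of the energy is dimensionally homogeneous.

\begin{lemma}\label{lem:graded}
Suppose that $B(e_1)$ is injective, and that there are integers $a_i,b_j$ such that each entry $B_{ij}$ is zero or homogeneous of degree $a_i-b_j$. Then \eqref{eq:mon} holds with $H=1$.
\end{lemma}
\begin{proof}
Each $m\times m$ minor of $B(re_1)$ is a multiple of a power of $r$. By the Cauchy--Binet formula, $q$ is a nonzero polynomial with nonnegative coefficients.
\end{proof}

\begin{eg}
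The energy \eqref{eq:biot-energy} is admissible with $H=1$ for all $\mu,\kappa,s_0>0$, $\lambda\ge0$ and $\alpha\in\R$. Here $V=H_0^1\times H_0(\div)$, so the boundary is clamped and impermeable. The same lemma applies to the energy of several viscous networks,
\[
2\mu\|\epsilon(\bs u)\|^2+\lambda\|\div\bs u\|^2+\sum_i\big(\kappa_i^{-1}\|\bs z_i\|^2+\gamma_i\|\epsilon(\bs z_i)\|^2\big)+\big\|S^{-1/2}(\alpha_i\div\bs u+\div\bs z_i)_i\big\|^2,
\]
where $\gamma_i\ge0$ and $S$ is any positive definite storage and exchange matrix.
\end{eg}

\begin{eg}
Further instances are the plate energy $\|\epsilon(\bs\theta)\|^2+\tau^{-2}\|\nabla w-\bs\theta\|^2$ and, for a vector field $\bs u$ and a matrix field $P$ in $\R^3$, the micromorphic energy
\[
c_1\|\operatorname{sym}(\nabla\bs u-P)\|^2+c_2\|\operatorname{skw}(\nabla\bs u-P)\|^2+c_3\|\operatorname{sym}P\|^2+c_4\|\operatorname{curl}P\|^2,\qquad c_i>0 .
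\]
We give $\bs\theta$ and $P$ the weight $b_j=1$ and the other fields the weight $0$. Restricting $P$ to skew matrices gives a Cosserat medium. One may add terms such as $c_5\|\nabla\epsilon(\bs u)\|^2$, or couple $\bs u$ to fluid networks as above.
\end{eg}

\subsection{Differences and splines}
Let $h$ be a negative power of two. We identify functions on the lattice $h\Z^d$ with functions that are constant on the cubes of side $h$ centered at its points. The support of such a function is understood as a set of lattice points. Put
\[
D^h_ju(x)=\frac{u(x+he_j)-u(x-he_j)}{2ih},\qquad B_h=B(D^h).
\]
The symbol of $D^h$ is the real vector $\zeta$ with $\zeta_j=\sin(h\xi_j)/h$. Let $V_h$ be the space of $\C^m$-valued lattice functions supported in $\Omega$. In this section and the next we also allow $h=0$, with $D^0=D$, $\zeta=\xi$ and $V_0=V$.

A \emph{scale} is a power of two $t$ with $2h\le t\le1$. We identify measures with convolution operators, and write $\tau_y$ for translation by $y$. Let $\varphi_t=\varphi_t^h$ be the $p$-th convolution power of the uniform probability measure on $[0,t)^d\cap2h\Z^d$, or on $[0,t)^d$ if $h=0$. This is a B-spline of order $p$, and
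\begin{equation}\label{eq:spline}
|\hat\varphi_t(\xi)|=\prod_j\Big|\frac{\sin(t\xi_j/2)}{t\zeta_j/2}\Big|^p\lesssim(1+t|\zeta|)^{-p},\qquad \varphi_{2t}=\varphi_t\,\mathfrak m_t ,
\end{equation}
where $\mathfrak m_t$ is the $p$-th power of the uniform probability measure on $\{0,t\}^d$. For $h>0$ we have $\varphi^h_{2h}=I$ and $\varphi_t^0=\varphi_t^h\varphi_{2h}^0$. The next lemma is a lattice version of Rychkov's reproducing formula with kernels supported in a cone \cite{Ryc}.

\begin{lemma}\label{lem:calderon}
Let $M\ge1$, $y\in\Z^d$, and let $T\ge4h$ be a scale. Then, strongly in $L^2$,
\begin{equation}\label{eq:calderon}
I=\rho_T+\sum_{t<T}\varphi_t^2\sum_{|\beta|=M}(tD^h)^\beta\sigma_{t,\beta},\qquad \rho_T=\varphi_T^2\sigma_T ,
\end{equation}
with measures $\sigma_T,\sigma_{t,\beta}$, carried by $h\Z^d$ if $h>0$, of total variation at most $C(p,M,y)$. The support of $\sigma_{t,\beta}$ lies in
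\begin{equation}\label{eq:moves}
\{t(\theta y+z):\ \theta_t\le\theta\le2M+1,\ |z|\le C_0\},
\end{equation}
where $\theta_t=1$ for $t>2h$, $\theta_{2h}=0$, and $C_0=C_0(p,M)$ does not depend on $y$. The support of $\rho_T$ lies in the same set with $t=T$.
\end{lemma}
\begin{proof}
Put $\vartheta_t=\tau_{ty}\varphi_t^2$ and $\rho_t=I-(I-\vartheta_t)^M$. Then
\[
\rho_t-\rho_{2t}=\varphi_t^2\,\tau_{ty}\,(I-\tau_{ty}\mathfrak m_t^2)\sum_{a+b=M-1}(I-\vartheta_t)^a(I-\vartheta_{2t})^b .
\]
Each term has $M$ factors which are averages of operators $I-\tau_x$. Here $x$ is within $Ct$ of the segment $[0,2ty]$, and $x\in2h\Z^d$ if $h>0$. Summing differences, or integrating, along a monotone staircase path that stays within $Ct$ of $[0,x]$ gives $I-\tau_x=\sum_jtD_j^h\sigma_j$. The $\sigma_j$ are carried by the path and have total variation at most $|x|/t$. Multiplying out and summing over $t$ gives the terms in \eqref{eq:calderon}. If $h=0$, then $\rho_t\to I$ strongly as $t\to0$. If $h>0$, we expand the remainder $I-\rho_{2h}=(I-\tau_{2hy})^M$ in the same way and add it to the term $t=2h$.
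\end{proof}

\section{Parameter-robust decompositions}

\subsection{The difficulty with localization}
Multilevel theory rests on cutting a function into local pieces. This cannot be done with a partition of unity when $B$ is stiff. For the planar energy $\|\nabla u\|^2+\lambda\|\div u\|^2$ with $\lambda\ge1$, a cutoff may increase the energy of a divergence-free field by a factor of order $\lambda$. A remedy is the identity
\[
\xi_1u=\xi^\perp\,u_2+\lambda^{-1/2}e_1\,(\lambda^{1/2}\xi\cdot u),\qquad \xi^\perp=(-\xi_2,\xi_1).
\]
For $|\xi|\sim1$, the variable $u_2$ and the scaled pressure $\lambda^{1/2}\xi\cdot u$ are controlled by the energy, while the vectors $\xi^\perp$ and $\lambda^{-1/2}e_1$ have bounded energy. These two variables can therefore be cut off freely. We now find such an identity for every admissible system.

\subsection{Auxiliary variables for a general system}
We use the matrix Fej\'er--Riesz theorem on the line \cite[Chapter 6]{RR}: an $m\times m$ matrix polynomial of degree at most $2j$ that is positive semidefinite on $\R$ equals $Q^*Q$ on $\R$, where $Q$ is an $m\times m$ matrix polynomial of degree at most $j$.

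\begin{theorem}\label{thm:alg}
There are integers $M$ and $n$, depending only on $\pi$ and $k$, with the following property. For every admissible $B$ and every $t>0$ there are matrix polynomials $\Psi_t$ and $\Theta_{t,\beta}$, $|\beta|=M$, of degree at most $n$, such that
\begin{enumerate}
\item[(i)] $\Psi_t(\eta)\Theta_{t,\beta}(\eta)=\eta^\beta I$;
\item[(ii)] $\Psi_t(0)=0$, and $E_t(\eta):=B(\eta/t)\Psi_t(\eta)$ has bounded coefficients;
\item[(iii)] $|\Theta_{t,\beta}(\eta)v|\lesssim|\eta|(1+|\eta|)^n\,|B(\eta/t)v|$ for $\eta\in\R^d$ and $v\in\C^m$.
\end{enumerate}
The bounds do not depend on $t$.
\end{theorem}
\begin{proof}
Since $B(\cdot/t)$ is admissible, we may take $t=1$. All degrees below are bounded in terms of $\pi$ and $k$.

\emph{Step 1: reduction to one variable.} We use an explicit form of Kostant's slice \cite{Kos}. On $\C^d$ take coordinates $(x_+,x_-,x_3)$ with $x_\pm=x_1\pm ix_2$, omitting $x_3$ if $d=2$. Then $x\cdot x=x_+x_-+x_3^2$. For $\xi_+\ne0$ define
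\[
G(\xi)x=\Big(\xi_+x_+,\ \frac{x_--2\xi_3x_3-\xi_3^2x_+}{\xi_+},\ x_3+\xi_3x_+\Big).
\]
This map preserves $x\cdot x$, has determinant one, and sends $(1,\xi\cdot\xi,0)$ to $\xi$. Since $G^{-1}=G^T$ in Cartesian coordinates, both $\xi_+^\nu\pi(G(\xi))$ and $\xi_+^\nu\pi(G(\xi))^{-1}$ are polynomials.

Let $\mathcal U=\{\xi\in\R^d:\frac12<|\xi|<2,\ |\xi_+|>\frac14\}$. Given $\xi\in\mathcal U$, let $\xi'$ be either of $\pm|\xi|e_1$, and choose $R\in SO(d)$ with $R\xi=\xi'$. The matrix $Z=G(\xi')G(\xi)^{-1}R^{-1}\in SO(d,\C)$ is bounded and fixes $e_1$. It is thus the identity if $d=2$, and a rotation about $e_1$ by a complex angle if $d=3$. By \eqref{eq:iso}, $A(\xi')^{1/2}$ commutes with the action of such rotations when the angle is real, and by analyticity for all angles. Hence
\[
A(\xi')^{1/2}\pi(G(\xi'))=\pi(Z)\pi(R)\,A(\xi)^{1/2}\pi(G(\xi)),
\]
so that $|B(\xi')\pi(G(\xi'))v|\sim|B(\xi)\pi(G(\xi))v|$. Write
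\[
r^\nu B(re_1)\pi(G(re_1))=Y_0(r^2)+rY_1(r^2)
\]
with polynomials $Y_0,Y_1$, and factor $Y_0^*Y_0+Y_1^*Y_1=Q^*Q$ on $\R$. Using both signs of $r$ and the parallelogram law, we obtain
\begin{equation}\label{eq:Q}
|B(\xi)\pi(G(\xi))v|\sim|Q(\xi\cdot\xi)v|,\qquad\xi\in\mathcal U,\ v\in\C^m .
\end{equation}

\emph{Step 2: removing the zeros of $\det Q$.} By \eqref{eq:Q}, \eqref{eq:mon} and \eqref{eq:doubling}, the polynomial $q(1)^{-1/2}\det Q$ has modulus $\sim1$ on $[\frac14,4]$. Its coefficients are therefore bounded, and each of its zeros $z_*$ is at distance $\gtrsim1$ from this interval. Thus $|z-z_*|\sim|1-z_*|$ for $z\in[\frac14,4]$. Choose a unit vector $w$ with $w^*Q(z_*)=0$, and replace $Q(z)$ by
\[
\Big(I-ww^*+\frac{1-z_*}{z-z_*}\,ww^*\Big)Q(z).
\]
This is a polynomial of no larger degree. It still satisfies \eqref{eq:Q}, and its determinant has one zero fewer. After a bounded number of steps $\det Q$ is a nonzero constant, so $Q^{-1}$ is a polynomial. With $\ell(\xi)=\xi_+$, the polynomials
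\[
\Psi^\ell=\ell^\nu\pi(G)\,Q(\xi\cdot\xi)^{-1},\qquad\Theta^\ell=\ell^\nu Q(\xi\cdot\xi)\,\pi(G)^{-1}
\]
satisfy $\Psi^\ell\Theta^\ell=\ell^{2\nu}I$. On $\mathcal U$ we have $|B\Psi^\ell|\lesssim1$ and $|\Theta^\ell v|\lesssim|Bv|$.

\emph{Step 3: global bounds.} A polynomial of bounded degree that is bounded on $\mathcal U$ has bounded coefficients. This applies to $B\Psi^\ell$, and to
\[
q(1)^{-1}\,\Theta^\ell\operatorname{adj}(A)(\Theta^\ell)^*=\frac{q(|\xi|)}{q(1)}\,\Theta^\ell A^{-1}(\Theta^\ell)^* .
\]
By \eqref{eq:mon} and \eqref{eq:doubling}, $q(r)\gtrsim q(1)\min(1,r)^{2km}$. Hence, with $n_1=n_1(\pi,k)$,
\[
|\Theta^\ell(\xi)v|\lesssim|\xi|^{-km}(1+|\xi|)^{n_1}|B(\xi)v|,\qquad\xi\in\R^d\setminus\{0\}.
\]

\emph{Step 4: monomials.} The construction works in any orthonormal coordinates. We apply it to $\ell=\xi_1\pm i\xi_2$ and, if $d=3$, to $\ell=\xi_1+i\xi_3$. These forms are a basis of the linear forms, so every homogeneous polynomial of degree at least $2\nu d$ lies in the ideal generated by their powers $\ell^{2\nu}$. For $|\beta|=M:=2\nu d+km+2$ we can therefore write $\xi^\beta=\sum_{j,\ell}\xi_j\,\ell^{2\nu}c_{\beta,j,\ell}$, with fixed homogeneous polynomials $c_{\beta,j,\ell}$ of degree $M-1-2\nu\ge km+1$. Let $\Psi_1$ be the block row of the matrices $\xi_j\Psi^\ell$, and let $\Theta_{1,\beta}$ be the block column of the matrices $c_{\beta,j,\ell}\Theta^\ell$. Then (i)--(iii) hold.
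\end{proof}

\subsection{A stable decomposition on Lipschitz domains}
From now on $p$ is fixed and sufficiently large in terms of $k,M,n$. We put $L=d(p+n)$, so that the kernel of $(D^h)^\beta\varphi_t$ is supported in $\mathbb B(0,Lt)$ for $|\beta|\le n$. Define
\[
\cS_t=\Psi_t(tD^h)\varphi_t,\qquad\cR_t^y=\varphi_t\sum_{|\beta|=M}\sigma_{t,\beta}\Theta_{t,\beta}(tD^h).
\]
Then \eqref{eq:calderon} becomes $I=\rho_T+\sum_{t<T}\cS_t\cR^y_t$. With $\omega(r)=\min(r,1/r)$, the symbols satisfy
\begin{equation}\label{eq:symbols}
|B(\zeta)\hat\cS_t|\lesssim\omega(t|\zeta|),\qquad|\hat\cR^y_tv|\lesssim\omega(t|\zeta|)\,|B(\zeta)v|
\end{equation}
for each fixed $y$. For $|s|<1$ we have $\sum_tt^{-2s}\omega(t|\zeta|)^2\lesssim(1+|\zeta|)^{2s}$. Plancherel's theorem and the Cauchy--Schwarz inequality then give
\begin{equation}\label{eq:LP}
\sum_tt^{-2s}\|\cR^y_tu\|^2\lesssim\|B_hu\|_s^2,\qquad\Big\|B_h\sum_t\cS_tw_t\Big\|_s^2\lesssim\sum_tt^{-2s}\|w_t\|^2,
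\end{equation}
where $|s|<1$ if $h=0$, and $s=0$ if $h>0$.

For $h=0$, the identity $D_1^Mu=\Psi_1(D)\Theta_{1,Me_1}(D)u$ and (iii) show that an energy Cauchy sequence with supports in a fixed ball converges in the sense of distributions. Thus $V$ consists of distributions supported in $\overline\Omega$, and the series below converge as distributions. By mollification, $V$ contains every distribution $v$ with compact support in $\Omega$ and $Bv\in L^2$.

\begin{theorem}\label{thm:dec}
There are constants $c,C>0$ such that, for every admissible $B$ and $0\le h\le c$, each $u\in V_h$ can be written as $u=v+\sum_t\cS_tw_t$, with
\begin{gather}
\supp v\subset\{\delta\ge c\},\qquad\supp w_t\subset\{\delta\ge3Lt-Ch\},\label{eq:supp}\\
\|(1+|D^h|)^{2p}B_hv\|^2+\sum_tt^{-2s}\|w_t\|^2\lesssim\|B_hu\|_s^2 .\label{eq:stable}
\end{gather}
Here $0\le s<1$ if $h=0$. If $h>0$, then $s=0$ and $v,w_t$ are lattice functions.
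\end{theorem}
\begin{proof}
Cover $\partial\Omega$ by balls $\mathbb B(x_i,r)$, $1\le i\le J$, with $x_i\in\partial\Omega$, such that in $\mathbb B(x_i,10r)$ the domain coincides with a rotated Lipschitz epigraph $\Omega_i$. There is an open cone $\Gamma_i$ with $\Omega_i+\Gamma_i\subset\Omega_i$. Increase $C_0$ by $2L$. Then $\cR_t^y$ and $\cS_t\chi\cR_t^y$, for any function $\chi$, move points of the support only by vectors in \eqref{eq:moves}. Choose $y_i\in\Z^d$ with $\mathbb B(y_i,C_0+3L)\subset\Gamma_i$. Translating balls contained in $\Omega_i$ or in its complement shows that
\[
\delta(x+\theta y_i)\ge\delta(x)+(C_0+3L)\theta\qquad\text{if }\theta\ge0\text{ and }x,\ x+\theta y_i\in\mathbb B(x_i,5r).
\]
Fix a power of two $T$ so small that $T((2M+1)|y_i|+C_0)<r/(2J)$ for all $i$, and that the balls $\mathbb B(x_i,r)$ cover $\{|\delta|\le T\}$. With $C_1=2(C_0+3L)$, we conclude that
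\begin{equation}\label{eq:gain}
\delta(x')\ge\delta(x)+3Lt-C_1h
\end{equation}
whenever $x\in\mathbb B(x_i,\frac92r)$, $t\le T$, and $x'-x$ belongs to \eqref{eq:moves} with $y=y_i$.

We remove $u$ from the boundary one chart at a time. Let $\chi_i\in C_c^\infty(\mathbb B(x_i,4r))$ equal one on $\mathbb B(x_i,3r)$, and put
\[
u_0=u,\qquad w_{i,t}=\chi_i\cR_t^{y_i}u_{i-1},\qquad u_i=u_{i-1}-\sum_{t<T}\cS_tw_{i,t}.
\]
We claim that $u_i$ is supported in $\{\delta\ge-iC_1h\}$ and vanishes on the sets
\[
\mathbb B\big(x_j,(2-i/J)r\big)\cap\{\delta<T-iC_1h\},\qquad1\le j\le i .
\]
By \eqref{eq:gain}, step $i$ lowers $\delta$ by at most $C_1h$, and it moves points by less than $r/J$. By induction this proves the first assertion, and the second for $j<i$. On $\mathbb B(x_i,2r)$ we have $u_i=\rho_Tu_{i-1}$, so the case $j=i$ follows from \eqref{eq:gain} with $t=T$. The same inequality shows that $w_{i,t}$ is supported in $\{\delta\ge3Lt-iC_1h\}$.

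For small $h$ the claim gives $\supp u_J\subset\{\delta\ge T/2\}$. Fix a power of two $T'$ with $(C_0+3L)T'\le T/4$, and apply Lemma~\ref{lem:calderon} once more with $y=0$. The functions $v=\rho_{T'}u_J$ and $w_{J+1,t}=\cR_t^0u_J$, $t<T'$, are supported in $\{\delta\ge T/4\}$. Put $w_t=\sum_iw_{i,t}$, where undefined terms are zero. Then \eqref{eq:supp} holds. The bound \eqref{eq:stable} follows from $J+1$ applications of \eqref{eq:LP} and from $|\hat\rho_{T'}|\lesssim(1+|\zeta|)^{-2p}$.
\end{proof}

\section{Discretization and construction of the preconditioner}

From here on $h>0$. The discrete problem is to find $u_h\in V_h$ with
\begin{equation}\label{eq:disc}
(B_hu_h,B_hv)=(g,B_hv),\qquad v\in V_h .
\end{equation}
The associated operator $\mathcal A_h:V_h\to V_h^*$ is positive definite, since $A(\zeta)>0$ for almost every $\xi$.

\begin{rmk}\label{rmk:mac}
Suppose that the energy is also invariant under the coordinate reflections, and that component $j$ has parity $\epsilon_j\in\{0,1\}^d$ under them. Then $A_{ij}(\xi)$ has parity $\epsilon_i+\epsilon_j$, and \eqref{eq:disc} splits into $2^d$ independent problems. In each of them component $j$ lives on $h(\epsilon+\epsilon_j)+2h\Z^d$ for a common $\epsilon$. These are staggered schemes of mesh size $2h$; for \eqref{eq:biot-energy} one obtains the marker-and-cell arrangement. Compressing the preconditioner below to one of these problems preserves its spectral bounds.
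\end{rmk}

Let $K$ be a power of two. By a \emph{coset} we mean one of the $2^d$ cosets of $2h\Z^d$ in $h\Z^d$. We use three kinds of subspaces of $V_h$.
\begin{itemize}
\item The \emph{coarse space} $V_c$. On each coset and each half-open cube of the grid $K^{-1}\Z^d$, its elements are polynomials of degree at most $p$ in each variable. They vanish on the cubes not contained in $\Omega$.
\item The \emph{boundary space} $V_\partial=\{u\in V_h:\supp u\subset\{\delta\le Kh\}\}$.
\item The \emph{local spaces}. For a scale $t$ let $t'=\max(2h,t/K)$ and $X_t=\{0,h\}^d+t'\Z^d$. For $x\in X_t$ with $\delta(x)\ge Lt$, put
\[
V_{t,x}=\operatorname{span}\{(D^h)^\beta\varphi_t\mathbf 1_x\,v:\ 1\le|\beta|\le n,\ v\in\C^m\},
\]
where $\mathbf 1_x$ equals $h^{-d}$ at $x$ and zero at the other lattice points.
\end{itemize}
None of these spaces depends on $B$. With $W$ running over all of them, and $I_W$ denoting the inclusion, the preconditioner is
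\begin{equation}\label{eq:precond}
\mathcal B_h=\sum_WI_W(I_W^*\mathcal A_hI_W)^{-1}I_W^* .
\end{equation}
Thus $\mathcal B_h\mathcal A_h=\sum_WP_W$, where $P_W$ is the energy projection onto $W$. The additive multilevel form goes back to \cite{BPX}, and a separate treatment of a boundary strip is used in \cite{Bra}.

\begin{theorem}\label{thm:main}
Let $n$ and $p$, which depend only on $\pi$ and $k$, be as in Section 3. There are $K$, $h_0>0$ and $C$, depending only on $\Omega,\pi,k,H$, such that the condition number of $\mathcal B_h\mathcal A_h$ is at most $C$ for every admissible $B$ and every $h\le h_0$.
\end{theorem}

The proof needs two lemmas. Until it is complete, constants do not depend on $K$. The first lemma concerns the smooth part $v$ in Theorem~\ref{thm:dec}. Interpolating $v$ itself could lock, so we interpolate its auxiliary variables.

\begin{lemma}\label{lem:coarse}
Let $u\in V_h$ and let $v$ be as in Theorem~\ref{thm:dec}. If $K$ is large and $Kh$ is small, there is $v_c\in V_c$ with $\|B_h(v-v_c)\|\lesssim K^{-1}\|B_hu\|$.
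\end{lemma}
\begin{proof}
Let $\|B_hu\|=1$. Call a lattice function $j$-smooth if its difference quotients $(D^h)^\beta$, $|\beta|\le j$, are bounded on bounded sets. By \eqref{eq:stable} and the discrete Sobolev inequality, $B_hv$ is $(2p-d)$-smooth. We modify $v$ in the directions $i=1,\dots,d$ in turn.

Suppose that $B_hv$ is $j$-smooth. Let $w$ be the solution of
\[
(D_i^h)^Mw=\Theta_{1,Me_i}(D^h)v
\]
that vanishes for large negative $x_i$. By Theorem~\ref{thm:alg}(i), $v=\Psi_1(D^h)w$. By (iii), the bounded support of $v$ and the Sobolev inequality, $w$ is $(j-n-1-d)$-smooth. Let $a\ge M$ satisfy $2a+1\le j-n-1-d$.

On each of the two parity classes of the variable $x_i$, let $\{b_l\}$ be the partition of unity by discrete B-splines of a fixed high order with knots $K^{-1}\Z$. Let $T_l$ denote interpolation in $x_i$, by polynomials of degree $a$, at $a+1$ consecutive points of the class in $\supp b_l$. Put
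\[
\tilde w=\sum_lb_lT_lw,\qquad\tilde v=\Psi_1(D^h)\tilde w .
\]
By the discrete Taylor and Leibniz formulas, $K(\tilde w-w)$ is $a$-smooth. Since $B_h(\tilde v-v)=E_1(D^h)(\tilde w-w)$, the function $KB_h(\tilde v-v)$ is $(a-n-k)$-smooth. Away from $\supp v$, the function $w$ is locally a polynomial of degree less than $M$ in $x_i$ on each class. Hence $\tilde w=w$ and $\tilde v=0$ at distance more than $C/K$ from $\supp v$.

Adjacent polynomial pieces of a discrete B-spline agree on a number of consecutive points that grows with its order. For a suitable order and centering, $\tilde w$ is therefore a polynomial in $x_i$, on each class, on every interval $[l/K-2dnh,(l+1)/K+2dnh]$. An application of $\Psi_1(D^h)$ or $\Theta_{1,\beta}(D^h)$ shortens this interval by at most $nh$ at each end, and the other operations in the remaining directions preserve it. After $d$ steps we obtain a piecewise polynomial on the cubes of the grid $K^{-1}\Z^d$, supported in $\{\delta\ge c/2\}$. The smoothness consumed and the degrees produced depend only on $k,M,n$. Since $p$ is large, the result belongs to $V_c$.
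\end{proof}

Let $\mathcal P$ be the space of $\C^m$-valued polynomials of degree at most $n$ that vanish at the origin. For each $t$, we norm $\psi\in\mathcal P$ by the Euclidean norm of the coefficients of $B(\eta/t)\psi(\eta)$. Let the columns of $\Phi_t$ be an orthonormal basis of $\mathcal P$ for this norm. For $u\in V_h$ put
\[
F_t=\big(B_h\Phi_t(tD^h)\varphi_t\big)^*B_hu,\qquad N_t=\|(1+t|D^h|)^dF_t\| .
\]

\begin{lemma}\label{lem:local}
Let $p\ge n+k+2d$, and let $B(\xi)$ be injective for real $\xi\ne0$. Then $\sum_tN_t^2\lesssim\|B_hu\|^2$, and
\begin{align}
\sum_x\|B_hP_{V_{t,x}}u\|^2&\lesssim K^dN_t^2,\label{eq:upper}\\
h^d\sum_{x\in h\Z^d,\ \delta(x)\ge2Lt}|F_t(x)|^2&\lesssim\sum_x\|B_hP_{V_{t,x}}u\|^2+K^{-2}N_t^2 .\label{eq:lower}
\end{align}
\end{lemma}
\begin{proof}
The polynomial $B(\eta/t)\Phi_t(\eta)$ has bounded coefficients and vanishes at zero. Hence $(1+t|\zeta|)^d|B(\zeta)\Phi_t(t\zeta)\hat\varphi_t|\lesssim\omega(t|\zeta|)$, which gives the first bound.

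The elements of $V_{t,x}$ are the functions $\psi_a=\Phi_t(tD^h)\varphi_t\mathbf 1_x\,a$ with constant vectors $a$. We have $(B_hu,B_h\psi_a)=a^*F_t(x)$ and
\[
\|B_h\psi_a\|^2=(2\pi)^{-d}\int_{[-\pi/h,\pi/h]^d}|B(\zeta)\Phi_t(t\zeta)a|^2|\hat\varphi_t|^2\,d\xi\sim t^{-d}|a|^2 .
\]
Here the upper bound follows from \eqref{eq:spline}. For the lower bound we restrict to $|\xi|\le1/t$, where $|\hat\varphi_t|\gtrsim1$, substitute $\eta=t\zeta$, and use equivalence of norms on polynomials. Consequently $\|B_hP_{V_{t,x}}u\|^2\sim t^d|F_t(x)|^2$.

The sets $C_x=x+([0,t')^d\cap2h\Z^d)$, $x\in X_t$, partition the lattice. The discrete Sobolev--Poincar\'e inequality on each of them gives
\[
\sum_{x\in X_t}(t')^d\max_{C_x}|F_t-F_t(x)|^2\lesssim K^{-2}N_t^2 .
\]
Indeed, if $t'=t/K$ the left side is bounded by a multiple of $\sum_{1\le|\beta|\le d}\|(t'D^h)^\beta F_t\|^2$, and if $t'=2h$ it vanishes. Now $t'\le t\le Kt'$, and $\delta(x)\ge Lt$ whenever $C_x$ meets $\{\delta\ge2Lt\}$. This proves \eqref{eq:upper} and \eqref{eq:lower}.
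\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\|B_hu\|=1$ and $\Sigma^2=\sum_W\|B_hP_Wu\|^2$. We must bound $\Sigma$ from above and below. Lemma~\ref{lem:local} gives $\Sigma^2\lesssim K^d$.

For the lower bound, decompose $u$ by Theorem~\ref{thm:dec}. Let $w_t'$ be the restriction of $w_t$ to $\{\delta\ge2Lt\}$, and put
\[
u_\partial=\sum_t\cS_t(w_t-w_t')=u-v-\sum_t\cS_tw_t' .
\]
The second expression shows that $u_\partial\in V_h$. By \eqref{eq:supp}, $w_t\ne w_t'$ only if $Lt<Ch$, so the first expression is supported in $\{\delta\le3Ch\}$. Thus $u_\partial\in V_\partial$ for $K\ge3C$, and $\|B_hu_\partial\|\lesssim1$ by \eqref{eq:LP}.

By Theorem~\ref{thm:alg}(ii), $\Psi_t=\Phi_t\Lambda_t$ with a bounded constant matrix $\Lambda_t$. With $v_c$ from Lemma~\ref{lem:coarse},
\[
1=(B_hu,B_hv_c)+(B_hu,B_h(v-v_c))+(B_hu,B_hu_\partial)+\sum_t(F_t,\Lambda_tw_t').
\]
The first and third terms are $\lesssim\Sigma$ in modulus, and the second is $\lesssim K^{-1}$. By \eqref{eq:stable} and Lemma~\ref{lem:local}, the sum is $\lesssim\Sigma+K^{-1}$. Hence $1\lesssim\Sigma+K^{-1}$. We fix $K$ large, and then $h_0$ small, to obtain $\Sigma\gtrsim1$.
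\end{proof}

The determinant condition cannot be weakened.

\begin{theorem}\label{thm:nec}
Let $\mathcal F$ be a family of symbols with $m$ columns and degree at most $k$ that are injective for real $\xi\neq0$. Suppose that $B(\varepsilon\,\cdot)\in\mathcal F$ whenever $B\in\mathcal F$ and $\varepsilon>0$. If, for some $n$, $K$ and $p\ge n+k+2d$, the condition number of $\mathcal B_h\mathcal A_h$ is bounded uniformly for $B\in\mathcal F$ and small $h$, then all $B\in\mathcal F$ satisfy \eqref{eq:mon} with a common $H$.
\end{theorem}
\begin{proof}
In this proof constants depend only on $m,k,n,p,K$ and the assumed bound. By scaling, it suffices to show $\max_{[0,1]}q\lesssim q(1)$ for $B\in\mathcal F$. Let $\Phi_\sigma$, $\sigma\in2^{\Z}$, be the bases defined above for $B$.

The largest eigenvalue of $\mathcal B_h\mathcal A_h$ is at least one, so the smallest is $\gtrsim1$. We use this for the symbol $B(\varepsilon\,\cdot)$, with $\varepsilon$ a power of two, and for the lattice function $u=\chi(x)e^{ix_1/\varepsilon}v$, $v\in\C^m$. Here $\chi$ has unit $L^2$ norm and lies in a fixed finite-dimensional subspace of $C_c^\infty(\Omega)$ whose dimension exceeds $\sup_h\dim V_c$. We can thus choose $\chi$ with $P_{V_c}u=0$. Also $P_{V_\partial}u=0$ for small $h$. Apply \eqref{eq:upper}, \eqref{eq:spline} and Plancherel's theorem, with $\sigma=t/\varepsilon$. Letting $h\to0$ and then $\varepsilon\to0$, we find by dominated convergence that
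\[
|B(e_1)v|^2\lesssim\sum_\sigma(1+\sigma)^{2d-2p}\,|\Phi_\sigma(\sigma e_1)^*A(e_1)v|^2 .
\]
The term with index $\sigma$ is $\lesssim\omega(\sigma)^2|B(e_1)v|^2$, so the terms outside some fixed range $C^{-1}\le\sigma\le C$ can be absorbed. Let $Y(r)$ be the sum of $\Phi_\sigma(\sigma re_1)\Phi_\sigma(\sigma re_1)^*$ over this range. Then $Y(1)\gtrsim A(e_1)^{-1}$, while $Y(r)\lesssim A(re_1)^{-1}$ for $0<r\le1$ by the normalization of $\Phi_\sigma$. The polynomial $y=\det Y$ therefore satisfies $y(1)q(1)\gtrsim1$ and $0\le yq\lesssim1$ on $[0,1]$. For polynomials of bounded degree, $\max|y|\cdot\max|q|\lesssim\max|yq|$ on $[0,1]$, by compactness. Hence $\max_{[0,1]}q\lesssim1/y(1)\lesssim q(1)$.
\end{proof}

\section{Implementation of the preconditioner}

The only large block in \eqref{eq:precond} is the boundary block, which we factor directly. We use the following theorem of Lipton, Rose and Tarjan \cite{LRT}. Suppose that every subgraph with $j$ vertices of the graph of a positive definite matrix can be split, by deleting $O(\sqrt j)$ vertices, into two nonadjacent parts with at most $\theta j$ vertices each, where $\theta<1$ is fixed. Then recursive splitting gives a Cholesky factorization with $O(N\log N)$ entries in $O(N^{3/2})$ operations, where $N$ is the size of the matrix.

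\begin{theorem}\label{thm:cost}
Given the coefficients of $A$ and the index sets of the subspaces, the preconditioner of Theorem~\ref{thm:main} can be set up and applied in $O(h^{-d})$ exact arithmetic operations. The conjugate gradient method therefore solves \eqref{eq:disc}, with assembled right-hand side, to relative energy error $\varepsilon\le1/2$ in $O(h^{-d}\log(1/\varepsilon))$ operations, uniformly for admissible $B$.
\end{theorem}
\begin{proof}
The space $V_c$ has bounded dimension. At each scale the spaces $V_{t,x}$ are translates of each other, so they share one Gram matrix of bounded size, which is computed in $O((t/h)^d)$ operations. To restrict a residual $f$ to these spaces we need the values of $\varphi_t^*(D^h)^\beta f$ on $X_t$, within a fixed ball. We have $X_{2t}\subset X_t$ and $X_t+t\Z^d=X_t$. By \eqref{eq:spline}, the values at scale $2t$ follow from those at scale $t$ by a stencil with $(p+1)^d$ points. The total cost is $O(\sum_tt^{-d})=O(h^{-d})$. Prolongation is the adjoint computation.

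The boundary strip has $O(h^{1-d})$ points. Since $\partial\Omega$ is Lipschitz and $d\le3$, a cube of side $r$ contains $O((1+r/h)^2)$ of them. We construct separators by a standard argument, cf.\ \cite{SW}. Given $j$ points of the strip, with $j$ large, take a smallest dyadic cube containing at least $j/(2\cdot6^d)$ of them. Its side is $r\gtrsim h\sqrt j$. The concentric cube of side $3r$ consists of $6^d$ dyadic cubes of side $r/2$, so it contains at most $j/2$ points. Between the two cubes there are $\gtrsim\sqrt j$ disjoint shells of width $(2k+1)h$. One of them contains $O(\sqrt j)$ points, and it separates because the stencil has radius at most $2kh$. It is found in $O(j\log(1/h))$ operations. The factorization thus costs $O(h^{-3(d-1)/2})=O(h^{-d})$, and a solve costs $O(h^{1-d}\log(1/h))$.
\end{proof}

\section{Parameter-robust error estimates}

We now show that the scheme \eqref{eq:disc} does not lock for any admissible system.

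\begin{theorem}\label{thm:error}
Let $0\le s<1/2$. For every admissible $B$ and every $g\in H^s(\R^d)$, the solutions of \eqref{eq:cont} and \eqref{eq:disc} satisfy
\[
\|Bu-B_hu_h\|\le Ch^s\|g\|_s ,
\]
where $C$ depends only on $\Omega,\pi,k,H$ and $s$.
\end{theorem}

The left side contains every term of the energy with its natural weight. No rate above $1/2$ holds for the whole class, even for smooth data. For $B=1$ we have $Bu=g$ in $\Omega$ and $Bu=0$ outside. If $\Omega$ is a disc and $g=1$ near it, this function is at distance $\gtrsim h^{1/2}$ from the lattice functions.

We first prove a uniform regularity estimate, starting from Savar\'e's translation argument \cite{Sav}.

\begin{lemma}\label{lem:reg}
For $0\le s<1/2$, the solution of \eqref{eq:cont} satisfies $\|Bu\|_s\lesssim\|g\|_s$.
\end{lemma}
\begin{proof}
We use the notation of the proof of Theorem~\ref{thm:dec} with $h=0$. Let $\cM$ and $\cM_i$ be the closures in $L^2$ of $BC_c^\infty(\Omega)$ and $BC_c^\infty(\Omega_i)$, and let $\Pi_i$ be the orthogonal projection onto $\cM_i$. For $y\in\Gamma_i$ we have $\tau_y\cM_i\subset\cM_i$. Hence $e=\Pi_if$ satisfies
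\[
\|e-\tau_ye\|^2=2\operatorname{Re}(f,e-\tau_ye)=2\operatorname{Re}(f-\tau_{-y}f,e)\le2|y|\,\|f\|_1\|f\| .
\]
Let $\Delta_l$, $l\ge0$, be the sharp dyadic frequency projections. Taking $d$ independent vectors $y$ whose length is a small multiple of $2^{-l}$, we get $\|\Delta_l\Pi_i\Delta_j\|\lesssim2^{-|l-j|/2}$ for $l\ge j$. By self-adjointness this holds for all $l,j$. By Schur's test, $\Pi_i$ is bounded on $H^s$ and on $H^{-s}$.

Let $\chi\in C_c^\infty(\mathbb B(x_i,2r))$ be real, and put $Xv=\sum_{t<T}\cS_t\chi\cR_t^{y_i}v$. If $v$ belongs to $C_c^\infty(\Omega)$ or to $C_c^\infty(\Omega_i)$, then $BXv\in\cM\cap\cM_i$ by \eqref{eq:gain}. Moreover,
\[
BXv-\chi Bv=\sum_{t<T}[B\cS_t,\chi]\,\cR_t^{y_i}v-\chi\rho_TBv .
\]
The operator $B\cS_t=E_t(tD)\varphi_t$ has a kernel $t^{-d}k_t(x/t)$, with $k_t$ bounded in $C^1$ and supported in $\mathbb B(0,L)$. The commutator therefore has norm $\lesssim t^{1-a}$ from $L^2$ to $H^a$ for $a=0,1$, and by interpolation for $0\le a\le1$. Together with \eqref{eq:LP} this gives
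\[
\|BXv-\chi Bv\|_s\lesssim\|Bv\|,\qquad\|BXv-\chi Bv\|\lesssim\|Bv\|_{-s}.
\]

Now put $e=Bu$ and $e^\perp=g-e$, so that $e^\perp\perp\cM$. By the first bound and density, there is $e'\in\cM_i$ with $\|\chi e-e'\|_s\lesssim\|g\|$. By the second,
\[
|(\Pi_i\chi e^\perp,f)|=|(e^\perp,\chi\Pi_if)|\le\|g\|\operatorname{dist}(\chi\Pi_if,\cM)\lesssim\|g\|\,\|f\|_{-s},\qquad f\in L^2 .
\]
Thus each term in
\[
\chi e=\Pi_i\chi g-\Pi_i\chi e^\perp+(I-\Pi_i)(\chi e-e')
\]
has $H^s$ norm $\lesssim\|g\|_s$. For $\chi\in C_c^\infty(\Omega)$ the same argument applies with $\R^d$ in place of $\Omega_i$, with $y_i=0$, and with a smaller $T$. A partition of unity on $\overline\Omega$ completes the proof.
\end{proof}

The next lemma transfers the smooth part of the decomposition between the continuous and the discrete setting. Let $\mathsf P_h$ be the $L^2$ projection onto the lattice functions. It commutes with $D^h$.

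\begin{lemma}\label{lem:transfer}
Let $h$ be small, and let $v$ be the smooth part in Theorem~\ref{thm:dec} of a function $u$ of unit energy.
\begin{enumerate}
\item[(a)] If $u\in V$, there is $v'\in V_h$ with $\|B_hv'-Bv\|\lesssim h$.
\item[(b)] If $u\in V_h$, there is $v'\in V$ with $\|Bv'-\varphi^0_{2h}B_hv\|\lesssim h$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work with functions on $\R^d$ and exchange derivatives and differences one direction at a time. Let $\mathcal D$ be a vector whose $l$-th entry is $D_l$ or $D_l^h$, and let $\mathcal D'$ be obtained by switching the $i$-th entry. Suppose that $f$ is supported in $\Omega$ and that $B(\mathcal D)f$ is bounded in $C^j$. We construct $f'$, supported within $Ch$ of $\supp f$, with $B(\mathcal D')f'-B(\mathcal D)f=O(h)$ in $C^{j-j_0}$, where $j_0$ depends only on $k,M,n$.

Let $w$ solve $D_i^Mw=\Theta_{1,Me_i}(\mathcal D)f$ and vanish for large negative $x_i$. The symbol of $\mathcal D$ is real, so Theorem~\ref{thm:alg}(iii) shows that $w$ is locally bounded in $C^{j-n-1-d}$. By (i), $\Psi_1(\mathcal D)w$ equals $f$ if $\mathcal D_i=D_i$. Otherwise it is the $M$-fold average of $f$ over $[-h,h]e_i$.

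On polynomials $P$ of degree less than $M$ in $x_i$, define the umbral map $U$ by
\[
\big((\mathcal D_i')^aUP\big)(0)=(\mathcal D_i^aP)(0),\qquad0\le a<M .
\]
Then $\mathcal D_i'U=U\mathcal D_i$ and $U=I+O(h)$. Testing successively on $1,x_i,x_i^2,\dots$, we extend $U$ to a differential operator in $x_i$, of order less than $M$ and with polynomial coefficients. The coefficients of $U-I$ are $O(h)$. Put $f'=\Psi_1(\mathcal D')Uw$. At distance more than $Ch$ from $\supp f$, the function $w$ is locally a polynomial of degree less than $M$ in $x_i$, so there $f'=U\Psi_1(\mathcal D)w=0$. Finally, by (ii),
\[
B(\mathcal D')f'=E_1(\mathcal D')Uw=E_1(\mathcal D)w+O(h)=B(\mathcal D)f+O(h).
\]

For (a), apply this step $d$ times starting from $f=v$, and then apply $\mathsf P_h$. For (b), start from $f=\varphi_{2h}^0v$. Since $|\hat\varphi^0_{2h}|=\prod_l|\zeta_l/\xi_l|^p$, the bound \eqref{eq:stable} shows that $B_hf$ is bounded in $H^p$.
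\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
We may assume that $\|g\|_s=1$ and that $h$ is small. By Lemma~\ref{lem:reg}, $e=Bu$ and $e^\perp=g-e$ are bounded in $H^s$. For $z\in V_h$ and $w=u_h-z$,
\[
\|B_hw\|^2=(e-B_hz,B_hw)+(e^\perp,B_hw).
\]
It suffices to find $z$ with $\|e-B_hz\|\lesssim h^s$, and to prove $|(e^\perp,B_hw)|\lesssim h^s\|B_hw\|$ for all $w\in V_h$. We use $|\zeta|\le|\xi|$ and $|\zeta-\xi|\lesssim h|\xi|^2$.

\emph{Approximation.} Decompose $u$ by Theorem~\ref{thm:dec}, take $v'$ from Lemma~\ref{lem:transfer}(a), and put
\[
z=v'+\mathsf P_h\sum_{t\ge2h}\Psi_t(tD^h)\varphi_t^0w_t .
\]
By \eqref{eq:supp}, $z\in V_h$. We have $|(E_t(t\zeta)-E_t(t\xi))\hat\varphi_t^0|\lesssim h/t$. Hence, by \eqref{eq:LP} and \eqref{eq:stable},
\[
\|e-B_hz\|\lesssim\|e-\mathsf P_he\|+h+\Big(\sum_{t<2h}\|w_t\|^2\Big)^{1/2}+\sum_{t\ge2h}\frac ht\|w_t\|\lesssim h^s .
\]

\emph{Consistency.} Let $\|B_hw\|=1$, and write $w=v+\sum_t\cS_tw_t$ by Theorem~\ref{thm:dec}. Since $e^\perp\perp BV$, Lemma~\ref{lem:transfer}(b) gives
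\[
|(e^\perp,B_hv)|\lesssim h+\|(I-\varphi^0_{2h})^*e^\perp\|\lesssim h^s .
\]
If $Lt\ge Ch$, then $\Psi_t(tD)\varphi_t^0w_t\in V$ by \eqref{eq:supp}, and we put $\mathsf m_t=E_t(t\zeta)\hat\varphi_t^h-E_t(t\xi)\hat\varphi^0_t$. For the boundedly many remaining scales we put $\mathsf m_t=E_t(t\zeta)\hat\varphi_t^h$. In both cases
\[
(e^\perp,B_h\cS_tw_t)=(e^\perp,\mathsf m_t(D)w_t).
\]
For $h|\xi|\le1$ we have $|\zeta|\sim|\xi|$ and $|\hat\varphi_t^h-\hat\varphi_t^0|\lesssim h|\xi||\hat\varphi_t^h|$, so
\[
|\mathsf m_t(\xi)|\lesssim\frac{h|\xi|}{1+t|\xi|}\le\frac ht\,(t|\xi|)^s .
\]
For all $\xi$, \eqref{eq:symbols} gives $\sum_t|\mathsf m_t|^2\lesssim1$. Together these bounds imply $\sum_t|\mathsf m_t(\xi)|^2\lesssim(h|\xi|)^{2s}$. By \eqref{eq:stable}, $\sum_t|(e^\perp,B_h\cS_tw_t)|\lesssim h^s\|e^\perp\|_s\lesssim h^s$.
\end{proof}

\section{Conclusion}

For constant-coefficient Dirichlet problems on Lipschitz domains in two and three dimensions, isotropy and the determinant condition \eqref{eq:mon} are enough for parameter-robust computation. They provide auxiliary variables for every model in the class, and these variables are needed only in the proofs. One difference scheme and one multilevel preconditioner of linear cost then serve all coefficients at once. We have not treated traction or drained boundaries, coefficients of unbounded spatial contrast, or unstructured meshes. It also remains to determine how small $n$, $p$ and $K$ can be taken for particular models.

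\end{document}
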